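# Characterizing Equality Constraints on Markov Equivalence Classes through Causal Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial ancestral graph (PAG) is learned from conditional independences, and it is usually taken to impose no other equation on the observed distribution. We show that, for discrete variables, all the causal diagrams represented by a PAG can share Verma constraints, and we determine every equality constraint that they share. The constraints define the nested Markov model of any one maximal ancestral graph in the class. Equivalently, they are the independences of the interventional distributions computed by the identification algorithm IDP. They can reduce the dimension of the model from exponential to quadratic in the number of variables, and the variance of a causal estimate by an unbounded factor. We also show that every causal diagram embeds in a PAG with its equality constraints and its identifiable effects preserved. Consequently, some effects identifiable from a PAG are not polynomials in observed conditional probabilities.

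## 1. Introduction

When the causal diagram is unknown, effects can be estimated in three steps. A structure learning algorithm returns a *partial ancestral graph* (PAG), which represents a Markov equivalence class of diagrams (Zhang, 2008b). The IDP algorithm finds an expression for the effect that is valid throughout the class (Jaber et al., 2018; 2019). Jung et al. (2021) then derive an influence function for that expression and build a double machine learning estimator, DML-IDP. How precise such an estimate can be, and how its premises can be tested, both depend on the equations that the class imposes on the data.

For a single known diagram, these equations are understood. Besides conditional independences there are *Verma constraints* (Robins, 1986; Verma & Pearl, 1990; Tian & Pearl, 2002). Together they define the *nested Markov model* (Richardson et al., 2023), and for discrete variables no other equations hold (Evans, 2018). Recent work develops efficiency theory for this model (Nabi et al., 2026; Wei, 2026) and derives inequality constraints (Sachs et al., 2026), again for a given diagram.

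One might expect Verma constraints to disappear in a Markov equivalence class, since membership is decided by independences alone. Ancestral graphs are commonly described as encoding only independences (e.g., Bhattacharya et al., 2021), and for linear Gaussian models this is a theorem (Richardson & Spirtes, 2002).

For discrete variables the expectation fails, and it fails on an example of Jung et al. (2021). The diagram behind their Fig. 2b is

$$M_0:\qquad C\to X\to Y_2\to Y_3,\qquad X\leftrightarrow Y_1\leftrightarrow Y_4\leftrightarrow Y_3,\qquad Y_1,Y_3,Y_4\to Y_5 .$$

(We take it from their Appendix C.2, reading $Z$ there as $Y_2$.) With the order $C,X,Y_1,\dots,Y_5$, their Eq. (6) identifies an effect from the PAG of $M_0$ as

$$P_x(y_1,\dots,y_5)=\sum_c P(y_5\mid \mathrm{pre}(y_5))\,P(y_2\mid \mathrm{pre}(y_2))\,P(c)\,\tau_c, \tag{1}$$

$$\tau_c=\sum_{x'}P(y_3,y_4\mid y_1,y_2,x',c)\,P(y_1,x'\mid c).$$

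We will see that $\tau_c$ is constant in $c$ for every diagram in the class. This does not follow from the independences. For $0<t<1$, the binary law proportional to $1+t(-1)^{c+y_1+y_3+y_4}$ satisfies all of them and has $\tau_0\ne\tau_1$.

We therefore ask: *which equations hold for every causal model represented by a PAG?* To our knowledge, this question has not been studied. It is known that Bell inequalities can rule out every faithful explanation of a set of independences (Wood & Spekkens, 2015), but inequalities do not lower the dimension of a model. Our contributions are as follows:

1. We prove that the equality constraints of a class are exactly those of the nested Markov model of any one of its maximal ancestral graphs (Thm. 1).
2. We prove that IDP exposes all of them, as independences in the interventional distributions that it computes (Thm. 2).
3. We embed every causal diagram in a PAG, preserving equality constraints and identifiability (Thm. 3). It follows that sums of products of the canonical expressions of Jung et al. cannot express all identifiable effects (Cor. 1).
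4. We show that the additional constraints can reduce dimension exponentially (Prop. 3) and variance by an unbounded factor (Prop. 4).

All proofs are in Appendix B.

## 2. Preliminaries

Each variable $v\in V$ takes finitely many values, $k_v\ge2$ in number. Observational laws are strictly positive, and there is no selection bias. We write $\sum_w$ for summation over the values of $w$.

**Causal Diagrams.** A diagram $G$ is an acyclic graph with directed and bidirected edges, and a pair of nodes may carry one edge of each kind. We write $\mathrm{Pa}$, $\mathrm{Sp}$ and $\mathrm{An}$ for parents, spouses (bidirected neighbours) and ancestors. Each node is its own ancestor, and $\mathrm{Fa}(B)=B\cup\mathrm{Pa}(B)$.

A nonempty set is *connected* if the bidirected edges within it connect it. The *C-components* of a set $T$ are its maximal connected subsets. A *sink* of $T$ is a node of $T$ with no child in $T$. A subset $A$ is *ancestral in* $T$ if $\mathrm{Pa}(A)\cap T\subseteq A$.

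Let $\mathcal L(G)$ be the set of laws induced by structural causal models (SCMs) with diagram $G$ and unrestricted latent variables. Mechanisms may ignore their arguments, so $\mathcal L(G)$ grows when edges are added.

**Partial Ancestral Graphs.** A path is *inducing* if each interior node is a collider and an ancestor of an endpoint. A *maximal ancestral graph* (MAG) is a diagram in which no node is an ancestor of its spouse and no inducing path joins nonadjacent nodes. The MAG of $G$ joins $u$ and $v$ when $G$ has an inducing path between them. The edge is $u\to v$ if $u\in\mathrm{An}(v)$, and is bidirected if neither node is an ancestor of the other.

A PAG $\mathcal P$ shows the edge marks shared by a class of Markov equivalent MAGs, with circles elsewhere. Let $[\mathcal P]$ be the set of all diagrams whose MAG is in this class. It includes the MAGs themselves.

An edge $u\to v$ is *visible* if some $z$ not adjacent to $v$ begins a path $z\;{*}\!\!\to k_1\leftrightarrow\cdots\leftrightarrow k_r=u$, $r\geq1$, on which every $k_i$ is a parent of $v$ (Zhang, 2008a). Here $*$ stands for any mark. A *bucket* is a maximal set of nodes joined by paths of circle–circle edges. A *partial topological order* (PTO) is an order on buckets in which all edges $\to$ and $\circ\!\!\to$ point forward. A *canonical MAG* is obtained by replacing $\circ\!\!\to$ with $\to$ and orienting each bucket acyclically without unshielded colliders. It belongs to $[\mathcal P]$ (Zhang, 2008b).

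**Markov and Nested Models.** A *kernel for* $T$ is a positive function $q$ of all the variables that sums to one over $T$. Its margins and conditionals are taken over $T$, with the other arguments fixed.

**Definition 1 (Markov and nested kernels).** Let $q$ be a kernel for $T$, and let $G$ be a diagram.

- $q$ is *Markov* if, for each $A$ ancestral in $T$ and each sink $v$ of $A$, the conditional $q(v\mid A\setminus v)$ depends only on $\mathrm{Fa}(D)$, where $D$ is the C-component of $v$ in $A$.
- $q$ is *nested* if $q=\prod_D q_D$ over the C-components of $T$, where $q_D$ is a kernel for $D$ depending only on $\mathrm{Fa}(D)$, and $\sum_w q_D$ is a nested kernel for $D\setminus w$ for each sink $w$ of $D$.

For $T=V$, the Markov kernels form the independence model $\mathcal I(G)$ (Richardson, 2003), and the nested kernels form the nested Markov model $\mathcal N(G)$ (Evans, 2018). We have $\mathcal L(G)\subseteq\mathcal N(G)\subseteq\mathcal I(G)$. All members of $[\mathcal P]$ share one independence model, $\mathcal I(\mathcal P)$.

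**Definition 2 (Parameterizing sets).** A *witness* for $A\subseteq V$ is a connected set $B$ such that $A\subseteq\mathrm{Fa}(B)$ and all sinks of $B$ lie in $A$. Let $\mathcal A(G)$ be the family of sets that have a witness. Let $\mathcal S(G)\supseteq\mathcal A(G)$ be the family obtained when the condition on sinks is weakened to $B\subseteq\mathrm{An}(A)$.

**Proposition 1** (Evans, 2018; Evans & Richardson, 2013; 2014; 2019). *$\mathcal N(G)$ is the set of positive laws in the Zariski closure of $\mathcal L(G)$. This closure is irreducible, of dimension $\sum_{A\in\mathcal A(G)}\prod_{v\in A}(k_v-1)$. Likewise, $\mathcal I(G)$ is the set of positive laws in its own Zariski closure, which is irreducible and has dimension given by the same sum over $\mathcal S(G)$.*

**Causal Effect Identification.** The *C-factor* $Q[T]$ is the distribution of $T$ under an intervention on $V\setminus T$. Let $T$ be a union of buckets. A bucket $Z\subseteq T$ is *removable* if no path within $T$ that has only colliders in its interior, and no visible edge, joins $Z$ to a possible child of $Z$ in $T\setminus Z$. A possible child is the head of an edge $\to$ or $\circ\!\!\to$ from $Z$. Let $S_Z$ be the union of the C-components of $T$ in $\mathcal P$ that meet $Z$. It is a union of buckets.

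**Proposition 2** (Jaber et al., 2018, Thm. 1). *Let $Z$ be removable and $q=Q[T]$. For every diagram in $[\mathcal P]$ and every PTO of $T$,*

$$Q[T\setminus Z]=\frac{q}{R}\sum_Z R,\qquad R=\prod_{\text{buckets }B\subseteq S_Z}q(B\mid\mathrm{pre}(B)). \tag{2}$$

## 3. The Model of a PAG

In this section, we show that one nested model contains those of all diagrams in a class. The proof uses sets of parents whose connections are already present at their child.

**Definition 3 (Absorbed set).** A set $K\subseteq\mathrm{Pa}(v)$ is *absorbed by* $v$ if

$$\mathrm{Pa}(K)\subseteq\mathrm{Pa}(v)\quad\text{and}\quad\mathrm{Sp}(K)\subseteq K\cup\{v\}\cup\mathrm{Sp}(v).$$

**Lemma 1 (Absorption).** *If $K$ is absorbed by $v$, and $B\ni v$ is a witness for $A$, then $B\setminus K$ is a witness for $A$.*

An edge $u\to v$ of a MAG may conceal confounding, or may be replaceable by $u\leftrightarrow v$. In both cases $u$ lies in a set absorbed by $v$, which gives the next two lemmas.

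**Lemma 2 (A diagram and its MAG).** *If $M$ is the MAG of $G$, then $\mathcal N(G)\subseteq\mathcal N(M)$.*

**Lemma 3 (Equivalent MAGs).** *Markov equivalent MAGs have the same family $\mathcal A$ and the same nested model.*

We may thus write $\mathcal N(\mathcal P)$ for the nested model of any MAG in the class.

**Theorem 1 (Equality constraints of a PAG).** *Let $M$ be any MAG in $[\mathcal P]$.*

1. ***Completeness**: A polynomial vanishes on every law generated by a diagram in $[\mathcal P]$ if and only if it vanishes on $\mathcal N(\mathcal P)$. This remains true if only faithful laws are considered.*
2. ***Dichotomy**: If $\mathcal A(M)=\mathcal S(M)$, then $\mathcal N(\mathcal P)=\mathcal I(\mathcal P)$. Otherwise $\mathcal N(\mathcal P)$ has smaller dimension, and almost every law in $\mathcal I(\mathcal P)$ has exactly the independences of $\mathcal P$ but is generated by no diagram in $[\mathcal P]$.*

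In the second case, a learner with a perfect independence oracle returns $\mathcal P$ for almost every law in $\mathcal I(\mathcal P)$, although no faithful SCM generates that law.

**Illustration 1 (The model of $M_0$).** Exactly two sets lie in $\mathcal S(M_0)\setminus\mathcal A(M_0)$, namely $\{C,Y_1,Y_3,Y_4\}$ and $\{C,Y_1,Y_2,Y_3,Y_4\}$. For binary variables, the independence model has dimension 32 and the model of the PAG has dimension 30.

The difference can be much larger, even in sparse graphs.

**Proposition 3 (Exponential gap).** *For each $n\ge1$, there is a PAG on $2n+2$ binary variables, of maximum degree at most three, with*

$$\dim\mathcal I(\mathcal P)\ge2^{n+1},\qquad\dim\mathcal N(\mathcal P)=\tfrac12(n^2+15n+6).$$

## 4. Constraints from IDP

In a known diagram, Verma constraints are independences in identifiable interventional distributions (Shpitser & Pearl, 2008). Thm. 1 does not give this interpretation for a class, because many of the C-factors that define $\mathcal N(M)$ are not identifiable from the PAG. We now show that the identifiable ones suffice.

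**Definition 4 (IDP kernel).** An *IDP kernel* of a law $P$ is a kernel obtained from $P$ by applying Eq. (2) to a sequence of removable buckets, with any PTOs. The empty sequence gives $P$ itself.

These kernels are defined for every positive law, whether or not an SCM in the class generates it.

**Theorem 2 (Completeness of IDP for constraints).** *Let $M$ be a canonical MAG of $\mathcal P$. A law belongs to $\mathcal N(\mathcal P)$ if and only if each of its IDP kernels is Markov in $M$.*

Thus the model is defined by equations among effects identifiable from the PAG, which are the quantities that DML-IDP estimates.

**Illustration 2 (The constraint of $M_0$ by IDP).** Removing $Y_5$, $Y_2$ and $X$, in this order, gives the kernel $P(c)\tau_c$ for $\{C,Y_1,Y_3,Y_4\}$. Its Markov property makes $C$ independent of $(Y_1,Y_3,Y_4)$. That is, $\tau_c$ is constant in $c$.

## 5. Embedding Diagrams in PAGs

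We next ask whether the constraints and identifying expressions that arise from PAGs are of a restricted kind. The following construction shows that they are not.

**Definition 5 (Split graph).** Given a diagram $G$, replace each node $v$ by a *block* $v^*$ of four nodes,

$$a'_v\to a_v\leftrightarrow b_v\leftarrow b'_v .$$

For each edge $u\leftrightarrow v$, add $a_u\leftrightarrow a_v$. For each edge $u\to v$, add $a_u\to b_v$ and $b_u\to b_v$. Call the result $G^*$, and its PAG $\mathcal P^*$.

The node $a_v$ receives the confounding of $v$, and $b_v$ receives its parents. We arrange that the two together reveal the value of $v$ and nothing else. The device is the private simultaneous messages protocol of Feige et al. (1994).

Identify the values of $v$ with $\mathbb Z_k$, and the joint values of its parents with $\mathbb Z_m$. Let $a_v$ be a table $t\in\mathbb Z_k^m$, let $b_v$ be a pair $(i,\kappa)\in\mathbb Z_m\times\mathbb Z_k$, and let $a'_v,b'_v$ be bits. The block *decodes* to $t(i)-\kappa$. Its values correspond bijectively to pairs consisting of the decoded value and the *noise* $(t,i,a'_v,b'_v)$. For a law $P$, let $P^*$ be the law under which the decoded values follow $P$ and the noise is independent and uniform.

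**Theorem 3 (Universality of PAGs).** *For every diagram $G$, the graph $G^*$ is a MAG, and the following hold.*

1. ***Simulation**: For each SCM with diagram $G$ and law $P$, there is an SCM with diagram $G^*$ and law $P^*$. In it, setting the blocks of $X$ to any values that decode to $x$ gives the remaining blocks the law $(P_x)^*$.*
2. ***Constraints**: $P\in\mathcal N(G)$ if and only if $P^*\in\mathcal N(\mathcal P^*)$. Also, $P\in\mathcal I(G)$ implies $P^*\in\mathcal I(\mathcal P^*)$.*
3. ***Identification**: The effect of $X$ on $Y$ is identifiable in $G$ if and only if the effect of the blocks of $X$ on the blocks of $Y$ is identifiable in $\mathcal P^*$.*

By part 2, every Verma constraint of every diagram reappears as a Verma constraint of a PAG. Samples from $P$ and $P^*$ can be converted into each other, so parts 1 and 3 also transfer lower bounds for estimation from diagrams to PAGs, at the cost of larger state spaces.

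The canonical expressions CE-1 and CE-2 of Jung et al. (2021) are polynomials in observed conditional probabilities, and they cover all three of that paper's examples. Its algorithm also has steps that divide by C-factors. Such division is unavoidable.

**Corollary 1 (Ratios are necessary).** *There is a PAG with an identifiable effect that agrees, on the laws generated by the class, with no polynomial in observed conditional probabilities.*

## 6. Consequences for Estimation

By Lemmas 2 and 3, an analyst who knows only the PAG may choose any MAG $M$ in it and impose all the equations of $\mathcal N(M)$. In particular, for effects identifiable in $\mathcal P$, efficient estimators for the nested model of a single diagram (Wei, 2026) can be applied to $M$ without knowing the true diagram. By Thm. 1, no further equation is valid.

The resulting gain cannot be obtained by projecting the influence function of DML-IDP onto the independence model.

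**Proposition 4 (Unbounded gain in variance).** *Consider $M_0$ with binary variables, and let $\Psi$ be the right side of Eq. (1) at $x=y_1=\dots=y_5=1$. For each $\epsilon\in(0,\frac12]$, there is a law in $\mathcal L(M_0)$ at which:*

1. *every estimator of $\Psi$ that is regular in $\mathcal I(M_0)$ has asymptotic variance at least $1/(4096\,\epsilon)$;*
2. *an estimator of the same effect, regular throughout $\mathcal N(M_0)$ and not depending on $\epsilon$, has asymptotic variance less than $1$.*

## 7. Conclusions

We determined the equality constraints of a Markov equivalence class (Thm. 1), showed that IDP exposes all of them (Thm. 2), and showed that PAGs reproduce the constraints and identification problems of arbitrary diagrams (Thm. 3). The results concern positive discrete laws without selection bias. They do not describe inequality constraints, and we do not claim a polynomial-time test for the condition $\mathcal A(M)=\mathcal S(M)$.

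# Appendix

## A. Details

### A.1. Background Results

**On Proposition 1.** Evans (2018) proves that $\mathcal L(G)$ and $\mathcal N(G)$ have the same Zariski closure. The conditions of Def. 1 are rational equations whose denominators are positive at positive laws, so taking closures adds no positive law to either model. Evans and Richardson parameterize both models by injective polynomial maps on open sets, which gives irreducibility and the dimensions.

Their parameters are indexed by sets lying between a head and the union of that head with its tail. For nested models these are the sets in $\mathcal A(G)$, because each connected set lies in an intrinsic set with no additional sinks (Evans, 2018, Prop. 3.6 of the arXiv version). For independence models they are the sets in $\mathcal S(G)$, as one sees by enlarging $B$ to a C-component of $\mathrm{An}(A)$; see also Hu & Evans (2020).

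**On ancestral graphs.** We use four published facts.

- **(F1)** Markov equivalent MAGs have the same adjacencies and unshielded colliders. They also agree on the collider status of a node for which a path is discriminating in both (Zhang & Spirtes, 2005, Prop. 1, due to Spirtes and Richardson).
- **(F2)** Any two Markov equivalent MAGs are joined by a sequence of Markov equivalent MAGs in which each step changes one edge mark (Zhang & Spirtes, 2005, Thm. 3).
- **(F3)** In a PAG, $z\;{*}\!\!\to b\;\circ\!\!-\!\!{*}\;b'$ implies $z\;{*}\!\!\to b'$. If moreover $z\to b$, the edge between $z$ and $b'$ is not bidirected (Jaber et al., 2018, Lemma 5, due to Zhang).
- **(F4)** For each node $u$ of a PAG, there is a canonical MAG in which every edge $u\;\circ\!\!\to v$ and every invisible edge $u\to v$ of the PAG is an invisible edge (Perković et al., 2018, Lemmas 43 and 48).

### A.2. Details of the Illustrations

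**$M_0$ is a MAG.** No node is an ancestor of a spouse. An inducing path with interior nodes cannot end at $Y_5$, whose neighbours are all its parents. This leaves $X$ as the only possible interior node, and $C\to X\leftrightarrow Y_1$ is not inducing.

**The parameterizing sets.** The connected sets are $\{C\}$, $\{Y_2\}$, $\{Y_5\}$ and the ten intervals of the bidirected chain. They witness $1+2+8+19=30$ sets.

Suppose $A\in\mathcal S(M_0)$ by means of a set $B\not\subseteq A$. This is possible only if $B$ is the whole chain and $\{Y_1,Y_3,Y_4\}\subseteq A\subseteq\{C,Y_1,Y_2,Y_3,Y_4\}$. If $C\notin A$, then $\{Y_1,Y_3,Y_4\}$ is a witness. If $C\in A$, any witness would contain $X$ as a sink outside $A$, so there is none.

**Parity perturbations.** Let $(C,X,Y_2)$ be a Markov chain under $P$, and let the other variables be independent fair bits. For any function $g$, put

$$P_t=P\cdot\bigl(1+t\,g(c,x,y_2)(-1)^{y_1+y_3+y_4}\bigr). \tag{A.1}$$

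Then $P_t\in\mathcal I(M_0)$ whenever $P_t$ is positive. Indeed, $P_t$ and $P$ agree on every margin that omits one of $Y_1,Y_3,Y_4$. The remaining ancestral sets are $V$ and $V\setminus Y_5$. The only sink of $V$ is $Y_5$, whose conditional is constant. The sinks of $V\setminus Y_5$ lie in a C-component $D$ with $\mathrm{Fa}(D)=V\setminus Y_5$, so Def. 1 requires nothing of them.

For uniform $P$ and $g=(-1)^c$, we get $\tau_c=(1+t(-1)^{c+y_1+y_3+y_4})/8$. This is the example of Sec. 1.

## B. Proofs

### B.1. Proofs for Sec. 3

**Lemma S.1.** *If $G$ is a subgraph of $G'$ on the same nodes, then $\mathcal N(G)\subseteq\mathcal N(G')$. If also $\mathcal A(G')\subseteq\mathcal A(G)$, then the two families are equal and so are the two models.*

*Proof.* The inclusion follows from $\mathcal L(G)\subseteq\mathcal L(G')$ and Prop. 1. Every witness in $G$ is a witness in $G'$, so the hypothesis makes the families equal. Two irreducible varieties of equal dimension, one contained in the other, coincide. □

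**Proof of Lemma 1.** Each C-component of $B\setminus K$ either contains $v$ or contains a spouse of $K$. In the second case that node is $v$ or a spouse of $v$. Hence $B\setminus K$ is connected.

Since $K\cup\mathrm{Pa}(K)\subseteq\mathrm{Pa}(v)$, we have $\mathrm{Fa}(B\setminus K)=\mathrm{Fa}(B)$. A node with a child in $K$ also has the child $v$, so deleting $K$ creates no sink. □

**Lemma S.2.** *Let $M$ be the MAG of $G$. There is a diagram $G^+$ containing both $G$ and $M$ with the following property. Each edge of $G^+$ outside $M$ is a bidirected edge parallel to an edge $u\to v$ of $M$, and then $u$ lies in a set absorbed by $v$ in $G^+$.*

*Proof.* The graphs $G$ and $M$ have the same ancestor relation. Give $G^+$ the directed edges of $M$. Give it the edge $u\leftrightarrow v$ whenever $G$ has a bidirected path from $u$ to $v$ inside $\mathrm{An}(\{u,v\})$. Then $G\subseteq G^+$.

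An inducing path that leaves $u$ by a directed edge makes $u$ an ancestor of the other endpoint. So the inducing paths behind the bidirected edges of $M$ are bidirected, and $M\subseteq G^+$. Conversely, each bidirected edge of $G^+$ comes from an inducing path, so its endpoints are adjacent in $M$.

Suppose $u\to v$ and $u\leftrightarrow v$ in $G^+$. Let $K$ be the C-component of $u$ in $\mathrm{Pa}(v)$, computed in $G^+$. By concatenating paths, each $k\in K$ is joined to $v$ by a bidirected path $\pi_k$ of $G$ inside $\mathrm{An}(v)$.

If $z\leftrightarrow k$ in $G^+$ and $z\ne v$, appending $\pi_k$ gives a bidirected walk inside $\mathrm{An}(\{z,v\})$. Hence $z\leftrightarrow v$ in $G^+$.

If $z\to k$ in $G^+$, then $G$ has an inducing path from $z$ to $k$ inside $\mathrm{An}(k)$, and by acyclicity it points into $k$. Appending $\pi_k$ gives a walk inside $\mathrm{An}(v)$ whose first edge points into its second node and whose other edges are bidirected. This walk contains an inducing path from $z$ to $v$, so $z\to v$ in $G^+$. Thus $K$ is absorbed by $v$. □

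**Proof of Lemma 2.** Let $B$ be a minimal witness in $G^+$ for a set $A$. By Lemmas S.2 and 1, $B$ does not contain both ends of any edge outside $M$. So $B$ is a witness in $M$. Lemma S.1 gives $\mathcal N(G)\subseteq\mathcal N(G^+)=\mathcal N(M)$. □

The passage from $G^+$ to $M$ is closely related to the maximal arid projection of Shpitser et al. (2018), which also removes double edges without changing the nested model.

**Lemma S.3.** *If $u\to v$ is invisible in a MAG, then the C-component $K$ of $u$ in $\mathrm{Pa}(v)$ is absorbed by $v$.*

*Proof.* Let $z\notin K$ be a parent or spouse of some $k\in K$. Then $z\neq v$, and invisibility makes $z$ adjacent to $v$. The edge is not $v\to z$, since $k$ would then be an ancestor of $z$.

If $z\to k$, then $z$ is an ancestor of $v$, so $z\to v$. If $z\leftrightarrow k$, then $z\notin\mathrm{Pa}(v)$ because $z\notin K$, so $z\leftrightarrow v$. □

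**Proof of Lemma 3.** By (F2), we may assume that the two MAGs differ only in that $M$ has $u\to v$ and $M'$ has $u\leftrightarrow v$.

The edge $u\to v$ is invisible in $M$. Otherwise, take a path showing visibility and extend it to $v$. The result is an unshielded triple if $r=1$, and a discriminating path for $u$ in both graphs if $r\ge2$. On it $u$ is a collider in $M'$ only, contrary to (F1).

Let $H=M\cup M'$. The set $K$ of Lemma S.3 is absorbed by $v$ in $H$. Let $B$ be a witness for $A$ in $H$.

- If $v\notin B$, then $B$ is a witness in both MAGs.
- If $v\in B$, then $B'=B\setminus K$ is a witness in $H$ that omits $u$, so it is a witness in $M$. In $M'$, the set $B'$ is a witness when $u\notin A$, and $B'\cup\{u\}$ is a witness when $u\in A$.

Lemma S.1, applied to $M\subseteq H$ and $M'\subseteq H$, completes the proof. □

**Proof of Theorem 1.** By Lemmas 2 and 3,

$$\mathcal L(M)\subseteq\bigcup_{G\in[\mathcal P]}\mathcal L(G)\subseteq\mathcal N(M).$$

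By Prop. 1, the three sets have the same Zariski closure.

Some law in $\mathcal L(M)$ is faithful (Meek, 1995), and each independence is a system of polynomial equations. So the unfaithful laws lie in finitely many proper subvarieties of this irreducible closure, and discarding them leaves the closure unchanged. For the same reason they form a null subset of $\mathcal I(M)$.

Finally, Prop. 1 shows that $\mathcal N(M)\subseteq\mathcal I(M)$ have equal dimension exactly when $\mathcal A(M)=\mathcal S(M)$. In that case they coincide by irreducibility. Otherwise $\mathcal N(M)$ is a null subset of $\mathcal I(M)$. □

**Proof of Proposition 3.** Take the diagram

$$Y\leftrightarrow S\leftrightarrow E_1\leftrightarrow\cdots\leftrightarrow E_n,\qquad E_i\to W_i\ \ (1\le i\le n),\qquad W_n\to\cdots\to W_1\to Y .$$

No node is an ancestor of a spouse. The nodes $Y$ and $S$ have no children, so they are not interior to an inducing path. Neither is $W_i$, since the path would be $E_i\to W_i\leftarrow W_{i+1}$. Any remaining candidate runs along $S,E_1,\dots,E_n$, whose nodes have no parents. Hence the diagram is a MAG.

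Taking $B$ to be the whole bidirected chain shows that $\mathcal S$ contains all $2^{n+1}$ sets between $\{Y,S\}$ and $\{Y,S,E_1,\dots,E_n,W_1\}$.

The chain has $(n+2)(n+3)/2$ intervals, and all nodes of an interval are its sinks. Each interval witnesses itself. The $n+2$ intervals containing $Y$ each witness one more set, obtained by adding $W_1$. The singletons $\{W_i\}$ witness $4n-2$ sets. The total is $(n^2+15n+6)/2$. □

### B.2. Proofs for Sec. 4

Graphical relations refer to the canonical MAG $M$, whose bidirected edges are those of $\mathcal P$. Each PTO is refined to a topological order of $M$. Let $\mathrm{Ex}(v)$ be the set of parents of $v$ outside its bucket, and let $\mathrm{Ex}(U)=\bigcup_{v\in U}\mathrm{Ex}(v)$. Call a directed edge of $M$ *soft* if it joins different buckets and is not a visible edge of $\mathcal P$.

The first lemma records standard properties of kernels, valid in any diagram (cf. Tian & Pearl, 2002; Evans & Richardson, 2019).

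**Lemma S.4.** *Let $q$ be a kernel for $T$, let $A$ be ancestral in $T$, and let $D$ be a C-component of $A$. For a topological order of $A$, put $q_{D,A}=\prod_{v\in D}q(v\mid\mathrm{pre}_A(v))$.*

*(a) If $q$ is Markov, then $q_{D,A}$ is a kernel for $D$ that depends only on $\mathrm{Fa}(D)$, and it is the same for every order.*

*(b) If $q$ is nested, then its margin on $A$ is nested, and the factors of that margin are the $q_{D,A}$.*

*Proof.* (a) Summing in reverse order gives one, and the dependence claim follows from Def. 1. Any two topological orders are linked by swaps of consecutive nodes $u,v$ that are both sinks of an initial segment. If $u$ and $v$ share a C-component of that segment, the swap preserves the product of their conditionals. If not, the Markov property shows that it preserves each conditional.

(b) Summing out a sink changes only the factor of its own C-component, and replaces that factor by a nested kernel. Repeating this shows that ancestral margins are nested. It also shows that $q(v\mid\mathrm{pre}_A(v))$ is a ratio of successive margins of the factor containing $v$. These ratios telescope. □

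**Lemma S.5.** *Nodes in the same bucket have the same sets $\mathrm{Sp}$ and $\mathrm{Ex}$. For each soft edge $u\to v$, there is a union of buckets $K_{uv}\ni u$ with*

$$\mathrm{Sp}(K_{uv})\subseteq K_{uv}\cup\mathrm{Sp}(v),\qquad\mathrm{Ex}(K_{uv})\subseteq\mathrm{Ex}(v).$$

*Proof.* By (F3), arrowheads propagate along circle paths. So no edge inside a bucket has an arrowhead, and a node with an edge into one member of a bucket has an edge into every member.

Suppose $z\leftrightarrow b$ and $b\;\circ\!\!-\!\!\circ\;b'$. Then $z\to b'$ would contradict the second part of (F3). An edge $z\;\circ\!\!\to b'$ would force $b\;{*}\!\!\to b'$ by the first part. Hence $z\leftrightarrow b'$, which proves the first claim.

For the second claim, use (F4) to choose a canonical MAG $M'$ in which $u\to v$ is invisible. The sets $\mathrm{Sp}$ and $\mathrm{Ex}$ are the same in $M$ and $M'$. Take $K$ from Lemma S.3 in $M'$, and let $K_{uv}$ be the union of the buckets meeting $K$.

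The inclusion for spouses follows from the first claim, since $v\notin\mathrm{Sp}(K)$. If $z\in\mathrm{Ex}(k)$ with $k\in K$, then $z\to v$ in $M'$. The bucket of $z$ strictly precedes that of $k$, which does not follow that of $v$. So $z\in\mathrm{Ex}(v)$. □

**Lemma S.6.** *Let $q$ be a kernel for a union of buckets $T$, with a fixed PTO. Suppose that the bucket $Z$ is last in $S_Z$, and that no soft edge goes from $Z$ to $T\setminus Z$. Then $Z$ is removable, and Eq. (2) returns $\prod_{v\in T\setminus Z}q(v\mid\mathrm{pre}_T(v))$.*

*Proof.* Suppose that a path violating removability joins $Z$ to a possible child $c$. Since $c$ comes after $Z$, we have $c\notin S_Z$.

The first edge points into the second node, which is a collider or is $c$. That edge is neither visible nor soft, so it is bidirected. Hence the path has interior nodes, and all of them lie in $S_Z$. The last edge, $c\;{*}\!\!\to k$, is therefore not bidirected, so it is soft. By Lemma S.5, $\mathrm{Ex}(c)\subseteq\mathrm{Ex}(k)$. As $\mathrm{Ex}(c)$ meets $Z$, the node $k\in S_Z$ comes after $Z$, a contradiction.

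Since $Z$ is last in $S_Z$, we have $\sum_ZR=R/q(Z\mid\mathrm{pre}(Z))$. This gives the formula. □

**Proof of Theorem 2.** *Necessity.* For $P\in\mathcal L(M)$, Prop. 2 shows that each IDP kernel is a C-factor $Q[T]$ of the generating SCM. In the notation of Def. 1,

$$Q[T](v\mid A\setminus v)=Q[D]\Big/\sum_vQ[D]$$

(Tian & Pearl, 2002), and this depends only on $\mathrm{Fa}(D)$. The Markov conditions are rational equations in $P$ with positive denominators. By Prop. 1 they extend to $\mathcal N(M)$.

*Sufficiency.* Suppose that all IDP kernels of $P$ are Markov. We show that every IDP kernel $q$, for a set $T$, is nested. We use an outer induction on $|T|$. For fixed $q$, we show by an inner induction on $|A|$ that its margin on each ancestral set $A$ is nested. Both inductions start at the empty set.

Let $D$ be a C-component of $A$, and let $w$ be a sink of $D$. By Lemma S.4(a), it suffices to show that $\sum_wq_{D,A}$ is nested. This is trivial if $|D|=1$, so assume $|D|\ge2$. Let $\bar A$ and $\bar D$ be the unions of the buckets meeting $A$ and $D$.

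*Case 1: $w$ is a sink of $A$.* Order $w$ last. Then $\sum_wq_{D,A}$ is the product of the kernels $q_{D',A\setminus w}$ over the C-components $D'$ of $D\setminus w$. These are nested, by the inner induction and Lemma S.4(b).

*Case 2: $\bar A\ne T$.* By Lemma S.5, $\bar A$ is ancestral in $T$. So some PTO has its last bucket $Z$ outside $\bar A$. By Lemma S.6, $\sum_Zq$ is an IDP kernel. It is nested by the outer induction, and so is its margin on $A$.

*Case 3: $\bar A=T$, and $w$ has a child $m\in A$.* Every node of $D$ has a spouse in $D$. Lemma S.5 therefore shows that $\bar D$ is connected and $\bar D\cap A=D$. If $z\in T$ is a spouse of $\bar D$, its bucket contains a node of $A$. That node is a spouse of $D$, so it lies in $D$, and $z\in\bar D$. Thus $\bar D$ is a C-component of $T$.

Start with $U=\bar D$. While there is a soft edge $u\to v$ with $u\in T\setminus U$ and $v\in U$, add $K_{uv}\cap T$ to $U$. By Lemma S.5, $U$ remains a union of buckets and satisfies

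$$\mathrm{Sp}(U)\cap T\subseteq U,\qquad\mathrm{Ex}(U)\subseteq\mathrm{Ex}(D).$$

We claim that $m\notin U$ at termination. Since $w$ is a sink of $D$, we have $m\in A\setminus D$. So $m\notin\bar D$, and $w\in\mathrm{Ex}(m)$. But $w\notin\mathrm{Ex}(D)$, again because $w$ is a sink of $D$. This proves the claim, so $U\neq T$.

Fix a PTO and let $Z$ be the last bucket of $T\setminus U$. Since $U$ is a union of C-components, $S_Z\subseteq T\setminus U$, and $Z$ is last in $S_Z$. All children of $Z$ in $T\setminus Z$ lie in $U$, and no soft edge enters $U$ from $T\setminus U$.

Lemma S.6 now gives an IDP kernel for $T\setminus Z$ whose successive conditionals are those of $q$. It is nested by the outer induction. By Lemma S.4(b), its factor for $\bar D$ is $q_{\bar D,T}$, which is therefore nested.

Finally, $D=\bar D\cap A$ is ancestral in $\bar D$. Ordering $A$ first, as Lemma S.4(a) permits, shows that the margin of $q_{\bar D,T}$ on $D$ is $q_{D,A}$. So $q_{D,A}$ is nested, and hence so is $\sum_w q_{D,A}$.

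Both inductions are complete. Taking $q=P$ gives $P\in\mathcal N(M)=\mathcal N(\mathcal P)$. □

### B.3. Proofs for Sec. 5

**Lemma S.7.** *$G^*$ is a MAG. In every diagram $H\in[\mathcal P^*]$, each edge between different blocks is an edge of $G^*$.*

*Proof.* Order the blocks by a topological order of $G$. The only proper ancestor of $a_v$ is $a'_v$. The proper ancestors of $b_v$ are $b'_v$ and nodes in earlier blocks. So $G^*$ is acyclic, and no node is an ancestor of a spouse.

Suppose an inducing path has interior nodes, and take one in the latest possible block $v^*$. It is $a_v$ or $b_v$, and is a proper ancestor of an endpoint. That endpoint must be $b_w$ with $w$ later than $v$. The neighbour of $b_w$ on the path is a collider, so it is $a_w$ or a child of $b_w$. It is then an interior node in a block later than $v^*$, a contradiction. Hence $G^*$ is a MAG.

Let $M'$ be the MAG of $H$. Let $s$ be $a_v$ or $b_v$, and let $s'$ be its primed parent, which is adjacent only to $s$. The edge $a_v\leftrightarrow b_v$ forms an unshielded collider with $s'\to s$. By (F1), $s'\;{*}\!\!\to s$ in $M'$. Every triple $(s',s,z)$ is unshielded, so all marks at $s$ agree in $M'$ and $G^*$. Thus $M'$ and $G^*$ have the same edges between blocks.

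By Lemma S.2, any other edge of $H$ between blocks is parallel to some $s\to z$, where $s$ lies in a set absorbed by $z$ in $H^+$. Since $s'$ is a parent or spouse of $s$, it would then be adjacent to $z$ in $M'$. This is a contradiction. □

Consequently, treating each block as one variable turns any SCM with diagram in $[\mathcal P^*]$ into an SCM with diagram $G$ on larger state spaces. This is the clustering operation of Anand et al. (2023).

**Proof of Theorem 3.** *Simulation.* Write the mechanism of $v$ as $F_v(j)$, where $j\in\mathbb Z_m$ is the value of its parents and the table $F_v\in\mathbb Z_k^m$ is determined by its exogenous inputs. Give those inputs to $a_v$.

Give $a_v$ and $b_v$ a new common latent cause, consisting of an independent uniform shift $\sigma\in\mathbb Z_m$ and pad $\rho\in\mathbb Z_k^m$. With $j$ decoded from the parent blocks, set

$$a_v=t,\quad t(\ell)=F_v(\ell-\sigma)+\rho(\ell);\qquad b_v=(i,\kappa)=\bigl(j+\sigma,\ \rho(j+\sigma)\bigr).$$

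Let the primed nodes be independent fair bits. This SCM has diagram $G^*$, and $t(i)-\kappa=F_v(j)$. By induction in topological order, the decoded values equal those of the original SCM.

Given the original exogenous variables, the map $(\rho,\sigma)\mapsto(t,i)$ is a bijection in each block. So the noise is uniform and independent of the decoded values. The same argument applies after intervening on blocks.

*Constraints.* The linear map $P\mapsto P^*$ sends $\mathcal L(G)$ into $\mathcal L(G^*)$. By Prop. 1, it sends $\mathcal N(G)$ into $\mathcal N(G^*)=\mathcal N(\mathcal P^*)$.

Conversely, clustering and Prop. 1 show that each law in $\mathcal N(G^*)$ is nested for $G$ on the block state spaces. By Lemma S.4(b), the factors of a nested kernel of the form $q\times\text{uniform}$ have the form $q_D\times\text{uniform}$. Summing out a block preserves this form. Induction through Def. 1 then shows that $P$ is nested whenever $P^*$ is.

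For the claim about independences, note that the blocks are independent given the decoded values. Moreover, $a_v$ alone is uniform whatever those values are, and so is $b_v$ alone. Hence for any set $A$ of nodes,

$$P^*(A)=\text{const}\cdot P(F),\qquad F=\{v:\ a_v,b_v\in A\}, \tag{B.1}$$

where the margin $P(F)$ is evaluated at the decoded values.

Let $P\in\mathcal I(G)$, let $A$ be ancestral in $G^*$, and let $s$ be a sink of $A$. Then $F$ is ancestral in $G$. By Eq. (B.1), $P^*(s\mid A\setminus s)$ is constant unless $s\in\{a_v,b_v\}$ with $v\in F$. In that case $v$ is a sink of $F$, and the conditional is proportional to $P(v\mid F\setminus v)$. It depends only on the nodes $a_u,b_u$ with $u\in\mathrm{Fa}(D)$, where $D$ is the C-component of $v$ in $F$. These nodes belong to the C-component of $s$ in $A$ or are parents of it. So $P^*$ is Markov.

*Identification.* As usual, identifiability refers to all finite state spaces. If the effect is identifiable in $G$, apply its identifying expression to the blocks. By clustering, this one expression is valid for every diagram in $[\mathcal P^*]$.

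If the effect is not identifiable in $G$, two SCMs share a law $P$ and disagree on it. Their simulations share the law $P^*$ and disagree on the effect between blocks. □

**Proof of Corollary 1.** Let $G$ be the napkin diagram on binary variables, with $W\to R\to X\to Y$, $W\leftrightarrow X$ and $W\leftrightarrow Y$. Its effect is identified (see, e.g., Guo et al., 2025) by

$$P_x(y)=\frac{\sum_wP(x,y\mid w,r)P(w)}{\sum_wP(x\mid w,r)P(w)}. \tag{B.2}$$

By Thm. 3, the corresponding effect between blocks is identifiable in $\mathcal P^*$. Suppose that, at block values decoding to $x=y=0$, it equals a polynomial in observed conditional probabilities.

By simulation and Eq. (B.1), we then have $P_{x=0}(y=0)=f(P)/h(P)$ on $\mathcal L(G)$. Here $f$ is a polynomial and $h$ is a product of marginal probabilities. By Prop. 1, this identity, with its left side given by Eq. (B.2), extends to $\mathcal N(G)$.

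Let $\pi(r\mid w)$ be $2/3$ if $r=w$ and $1/3$ otherwise. For a distribution $\alpha$, a conditional distribution $\theta$ and a number $\delta$, put

$$P(w,r,x,y)=\pi(r\mid w)\,q,\qquad q=\tfrac12\alpha(x)\theta(y\mid x)+\delta(-1)^{w+x}(1+r).$$

We have $\sum_wq=\alpha(x)\theta(y\mid x)$ and $\sum_{x,y}q=\frac12$. By Def. 1, $P\in\mathcal N(G)$ whenever $P$ is positive, and Eq. (B.2) then equals $\theta(y\mid x)$. Hence

$$\theta(0\mid0)\,h(P)=f(P) \tag{B.3}$$

on an open set of the parameters $\alpha(0),\theta(0\mid0),\theta(0\mid1),\delta$. Both sides are polynomials in these parameters, so Eq. (B.3) holds for all real values.

Now take $\alpha(0)=0$, $\theta(0\mid1)=\frac12$ and a small $\delta\ne0$. The signed table $P$ no longer depends on $\theta(0\mid0)$. We check that none of its marginal entries vanishes.

The entries that fix $x=1$, or sum over $x$, are positive for small $\delta$. The cells with $x=0$ equal $\delta\,\pi(r\mid w)(-1)^w(1+r)$. Summing them over $y$ doubles them, and summing over $r$ adds terms of one sign. Summing over $w$ gives $\delta(-1)^r(1+r)/3$, and summing over both $w$ and $r$ gives $-\delta/3$.

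Thus $h(P)\ne0$. The left side of Eq. (B.3) varies with $\theta(0\mid0)$ and the right side does not, a contradiction. □

### B.4. Proofs for Sec. 6

**Proof of Proposition 4.** Let $(C,X,Y_2)$ be a Markov chain in which $C$ is a fair bit and

$$P(X=0\mid C=0)=\tfrac12,\qquad P(X=0\mid C=1)=\epsilon,$$

$$P(Y_2=1\mid X=0)=\epsilon,\qquad P(Y_2=1\mid X=1)=\tfrac12 .$$

Let the other variables be independent fair bits. This law belongs to $\mathcal L(M_0)$.

*Lower bound.* In Eq. (A.1), let $g$ be the indicator of $\{C=0,X=0,Y_2=1\}$. This gives a submodel of $\mathcal I(M_0)$ with Fisher information $\epsilon/4$ at $t=0$. Along it,

$$\tau_0=\tfrac18-\tfrac t{16},\qquad\tau_1=\tfrac18,\qquad\Psi=\tfrac18(\tau_0+\tau_1)=\tfrac1{32}-\tfrac t{128}.$$

The information bound for regular estimators is therefore at least $128^{-2}/(\epsilon/4)=1/(4096\,\epsilon)$.

*Upper bound.* On $\mathcal N(M_0)$, the factor $\tau_c$ does not depend on $c$, and neither do the first two factors in Eq. (1). So $\Psi=\beta\gamma\tau_1$, where $\beta$ and $\gamma$ are those two factors at $c=1$. Estimate this smooth functional by substituting empirical frequencies.

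At the chosen law, $\beta=\gamma=\frac12$ and $\tau_1=\frac18$. The conditioning events of $\beta$ and $\gamma$ have probabilities at least $\frac1{64}$ and $\frac18$. Their influence functions therefore have variances at most $16$ and $2$. The influence function of $\tau_1$ is

$$2I_{C=1}\left[\frac{I_{Y_1=Y_2=1}}{P(Y_2=1\mid X)}\Bigl(I_{Y_3=Y_4=1}-\tfrac14\Bigr)+\tfrac14I_{Y_1=1}-\tfrac18\right],$$

with variance $\frac3{16}(3-2\epsilon)+\frac1{32}<1$. By the delta method and the triangle inequality, the asymptotic standard deviation of the estimator is at most $\frac4{16}+\frac{\sqrt2}{16}+\frac14<1$. □
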